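# Capacity of Multilevel NAND Flash Memory Channels at Every Interference Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the one dimensional causal model of multilevel NAND flash memory with Gaussian intercell coupling, a finite alphabet of at least two levels, and no feedback. Li, Kavčić and Han showed that its operational, information and stationary capacities equal the limit of its Markov capacities when the output coupling coefficient has variance $\sigma_B^2<1$. We prove these equalities for every $\sigma_B^2>0$, together with the strong converse and an $O(\log m/m)$ bound on the loss of $m$-th order Markov inputs. We further show that the capacity is positive if and only if $\sigma_B^2<2e^\gamma\approx3.562$, where $\gamma$ is Euler's constant. Finally, we determine the first-order behavior around this threshold in terms of one constant, given by a limit formula. The capacity vanishes linearly as the threshold is approached from below. For block length $n$ and fixed error probability, the logarithm of the optimal code size grows like $\sqrt n$ at the threshold and stays bounded above it.

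## 1 Introduction

Programming a flash memory cell disturbs the voltages of its neighbors, and the disturbance grows as cells are packed more closely. It is therefore natural to ask how much interference a memory can tolerate before reliable storage at a positive rate becomes impossible.

Asadi, Huang, Kavčić and Santhanam [1] proposed tractable channel models for this interference, and Li, Kavčić and Han [13] studied the capacity of the one dimensional causal model. It is given by

$$
\begin{aligned}
Y_0&=X_0+W_0+U_0,\\
Y_n&=X_n+A_nX_{n-1}+B_n(Y_{n-1}-E_{n-1})+W_n+U_n,\qquad n\ge1,
\end{aligned}\tag{1}
$$

under the following assumptions:

- (i) The inputs lie in a finite set $\mathcal X\subset\mathbb R$ of size $M\ge2$.
- (ii) The sequences $\{A_i\},\{B_i\},\{E_i\},\{W_i\}$ are i.i.d. centered Gaussian, with respective variances $\sigma_A^2$, $\sigma_B^2>0$, $\sigma_E^2$ and $1$.
- (iii) The $U_i$ are i.i.d. uniform on $(\alpha_1,\alpha_2)$, where $\alpha_1<\alpha_2$.
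- (iv) These five sequences and the input are independent.

The main theorem of [13] states that, if $\sigma_B^2<1$, then

$$
C=C_{Shannon}=C_S=\lim_{m\to\infty}C^{(m)}_{Markov}.\tag{2}
$$

Here $C$, $C_{Shannon}$, $C_S$ and $C^{(m)}_{Markov}$ are the operational, information, stationary and Markov capacities, defined in Section 5. To our knowledge, this is the strongest coding theorem available for (1). Similar results are due to Chen and Siegel [5] for finite-state intersymbol interference channels and to Li and Tan [14] for channels with deletions and states. Channels whose noise variance is driven by past inputs, rather than past outputs, are studied in [12].

The proof in [13] relies on bounded output power. Since $\mathbf EY_n^2\ge1+\sigma_B^2\mathbf EY_{n-1}^2$, the power is unbounded once $\sigma_B^2\ge1$. We show that the transition for information storage occurs later, at
$$\sigma_c^2=2e^\gamma.$$
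Write $\lambda=\log(\sigma_B/\sigma_c)$. For $\varepsilon\in(0,1)$, let $N^*(n,\varepsilon)$ be the largest size of a code for cells $0,\dots,n$ with average error probability at most $\varepsilon$. With all parameters other than $\sigma_B$ fixed, we prove the following.

- For every $\sigma_B>0$, both (2) and the strong converse hold, and $C-C^{(m)}_{Markov}=O(\log m/m)$.
- $C>0$ if and only if $\sigma_B<\sigma_c$. There is a constant $\kappa_c\in(0,\infty)$ such that $C\sim\kappa_c|\lambda|$ as $\sigma_B\uparrow\sigma_c$.
- At $\sigma_B=\sigma_c$, with $\Phi$ the standard normal distribution function,
$$\log N^*(n,\varepsilon)\sim\kappa_c\,\pi\sqrt{n/8}\;\Phi^{-1}\!\left(\tfrac{1+\varepsilon}2\right).$$
- For $\sigma_B>\sigma_c$, $\sup_n\log N^*(n,\varepsilon)$ is finite. It is asymptotic to $\frac{\kappa_c\pi^2}{16\lambda}\log\frac1{1-\varepsilon}$ as $\sigma_B\downarrow\sigma_c$.

We also treat the window $\lambda=O(n^{-1/2})$ that joins these regimes.

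The number $2e^\gamma$ is familiar as the stationarity boundary of the Gaussian ARCH(1) process [15]. It comes from the condition $\mathbf E\log|B_1|<0$ for random difference equations [19]. Babillot, Bougerol and Elie [4] studied recurrence and occupation times of such equations in the critical case. In those works there is no input to optimize. Here the codeword influences the output process, and the encoder does not know when the interference is small.

Our main tool is an asymptotic equipartition property on a random time scale. For optimal inputs, the information density is asymptotically a constant multiple of the depth of the running minimum of $\sum_{i\le n}\log|B_i|$, and no input does better. The proof adapts several known devices:

- the splitting of Athreya and Ney [3] and Nummelin [16];
- the disclosure of block boundaries to the receiver, as in Dobrushin [6];
- the dual description of capacity [10];
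- the potential functions of ergodic optimization [9];
- Feinstein's randomly shifted blocks [7], also used in [13], and Gilbert's synchronization markers [8].

Section 2 constructs times, independent of the input, at which the channel starts afresh. Section 3 uses them to cut the channel into blocks. Section 4 proves the equipartition property, and Section 5 states and proves the main theorems.

## 2 Regeneration

In this section, we show that the channel can be realized so that it occasionally forgets its past exactly. This takes the place of the indecomposability used in [13].

Logarithms are natural, $\sigma=\sigma_B$, and finite inputs are extended arbitrarily to infinite ones. The positive constants $c$ and $K$ may change from line to line. They do not depend on the input or on time indices, and they are uniform for $\sigma$ in a compact subset of $(0,\infty)$. The same holds for $K_m$, except that it may depend on $m$.

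Define
$$
S_n=\sum_{i=1}^n\log|B_i|,\quad L_n=-\min_{0\le i\le n}S_i,\quad R_n=S_n+L_n,\quad a_n=\mathbf EL_n,\quad \ell_n=\log(2+a_n),
$$
and $L_\infty=\lim_nL_n$. The steps of $S_n$ have mean $\log\sigma-(\gamma+\log2)/2=\lambda$ and variance $v=\pi^2/8$. The law of the centered walk $S_n-n\lambda$ does not depend on $\sigma$, so $a_n$ is continuous in $\sigma$. With $\lambda^-=\max\{-\lambda,0\}$, Doob's inequality and a split of the walk at time $n$ give
$$
\mathbf E(L_n-n\lambda^-)^2\le4vn,\qquad a_{n+m}\le a_n+a_m.\tag{3}
$$
Since $L_n\ge\max\{-S_n,0\}$, the central limit theorem gives
$$
a_n\ge\max\{n|\lambda|,c\sqrt n\}\qquad\text{if }\lambda\le0.\tag{4}
$$
The density of $B_1$ lies between $c$ and $K$ on $[-1,1]$. Hence, for $z\ge1$,
$$
\frac cz\le\mathbf E\log^+\frac1{|B_1|z}=\int_0^\infty\mathbf P\left(|B_1|<\frac{e^{-s}}z\right)ds\le\frac Kz.\tag{5}
$$

As $E_{n-1}$ is independent of the input and of $Y_0^{n-1}$, the channel density factors as
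$$
f(y_0^n|x_0^n)=f_0(y_0|x_0)\prod_{i=1}^nf(y_i|y_{i-1},x_{i-1},x_i).
$$
Here $f(\cdot|y,x',x)$ is the average, over $U_1$ and $E_0$, of the Gaussian density with mean $x+U_1$ and variance $1+\sigma_A^2x'^2+\sigma^2(y-E_0)^2$. Put
$$
q(\cdot|y)=M^{-2}\sum_{x',x}f(\cdot|y,x',x),\qquad\omega(y)=\frac1{1+y^2}.
$$
A cell that follows a large output carries little information (see Appendix A for the proof):
$$
D\big(f(\cdot|y,x',x)\,\big\|\,q(\cdot|y)\big)\le K\omega(y).\tag{6}
$$

We now construct a convenient realization of (1). Let $\phi$ be the standard normal density. For $|a|\le1$,
$$
\psi_a(z)=\phi(z-a)+\phi(z+a)-\phi(z)=\phi(z)\big(2e^{-a^2/2}\cosh(az)-1\big)
$$
is a positive symmetric density. Let $T_a$ be the increasing odd map that carries $\phi$ to $\psi_a$. For $w\ge0$,
$$
\int_{w+3}^\infty\psi_a\le2\int_{w+2}^\infty\phi\le2e^{-2}\int_w^\infty\phi.
$$
Therefore $|T_a(w)|\le|w|+3$ for all $w$.

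Let $M_0$ bound $|\alpha_1|$, $|\alpha_2|$ and all $|x|$, $x\in\mathcal X$. Let $\{\chi_n\}$ be i.i.d. fair bits, independent of the input and the noise, and put $\eta_n=3+2M_0+|W_n|+M_0|A_n|$. We define a process $Z_n$ recursively. Time $0$ is a *restart*. A time $n\ge1$ is *quiet* if
$$
M_0|A_n|+|B_n|(Z_{n-1}+|E_{n-1}|)\le1,
$$
and it is a restart if it is quiet and $\chi_n=1$. Set
$$
Z_n=\begin{cases}3+2M_0+|W_n|&\text{if $n$ is a restart},\\ |B_n|(Z_{n-1}+|E_{n-1}|)+\eta_n&\text{otherwise.}\end{cases}
$$
None of these objects depends on the input or on $\{U_i\}$. Finally, let $J_n=A_nX_{n-1}+B_n(Y_{n-1}-E_{n-1})$ and
$$
Y_n=X_n+U_n+\tilde W_n,\qquad
\tilde W_n=\begin{cases}W_n&\text{if $n$ is a restart},\\ T_{J_n}(W_n)&\text{if $n$ is quiet and }\chi_n=0,\\ J_n+W_n&\text{otherwise.}\end{cases}\tag{7}
$$

Let $\mathcal F_n^-$ be generated by the whole input, $(A_i,B_i,\chi_i)_{i\le n}$ and $(E_i,W_i,U_i)_{i<n}$. Let $\mathcal F_n$ be generated by $\mathcal F_n^-$, $W_n$ and $U_n$.

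**Lemma 2.1.**

a) *The recursion (7) is well defined, $Z_n\ge\max\{|Y_n|,e^{R_n}\}$, and $R_n=0$ at quiet times.*

b) *Given $\mathcal F_{n-1}$, $Y_n$ has density $f(\cdot|Y_{n-1},X_{n-1},X_n)$. Thus (7) and (1) define the same channel.*

c) *Given $\mathcal F_t^-$, on the event that $t$ is a restart, the process $(Y_{t+i},L_{t+i}-L_t,\mathbf 1\{t+i\text{ is a restart}\})_{i\ge0}$ has the law of the same process started at time $0$ with input $(X_{t+i})_{i\ge0}$.*

d) $\mathbf P(n+1\text{ is a restart}\mid\mathcal F_n)\ge c/Z_n$.

*Proof.* a) We use induction and the identity $e^{R_n}=\max\{|B_n|e^{R_{n-1}},1\}$. At a quiet time, the induction hypothesis gives $|J_n|\le1$ and $|B_n|e^{R_{n-1}}\le1$. So $T_{J_n}$ is defined and $R_n=0$. The two bounds on $Z_n$ now follow directly in each case of (7).

b) Given $\mathcal F_{n-1}$, negating $(A_n,B_n)$ preserves its law and the event that $n$ is quiet, and it negates $J_n$. Condition also on this event and on $|J_n|$. Then $J_n+W_n$ has density
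$$\tfrac12\phi(\cdot-J_n)+\tfrac12\phi(\cdot+J_n)=\tfrac12\phi+\tfrac12\psi_{J_n},$$
and so does $\tilde W_n$. If $n$ is not quiet, the two variables coincide.

c) At a restart $t$ we have $R_t=0$, and $Y_t$ and $Z_t$ are given by the same formulas as at time $0$. The noise used from then on is independent of $\mathcal F_t^-$.

d) It suffices that $\chi_{n+1}=1$, $M_0|A_{n+1}|\le1/2$, $|E_n|\le1$ and $|B_{n+1}|\le1/(4Z_n)$. ∎

From now on we work with the realization (7). The next lemma bounds the time spent at small outputs by the growth of $L_n$.

**Lemma 2.2.** *Let $\mathcal T$ be a random set of times, determined by the noise variables (including $\{\chi_i\}$) other than $\{U_i\}$, with $\{i\in\mathcal T\}\in\mathcal F_i$ for all $i$. Then*
$$
\mathbf E\sum_{i\in\mathcal T}\omega(Y_i)\le K\,\mathbf E\sum_{i\in\mathcal T}e^{-R_i}\le K\,\mathbf E\sum_{i\in\mathcal T}(L_{i+1}-L_i).
$$

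*Proof.* Condition on the input and on all noise other than $\{U_i\}$. Let $k\le i$ be the last time with $R_k=0$. No time in $(k,i]$ is quiet, so
$$Y_i=U_kB_{k+1}\cdots B_i+Y',$$
where $Y'$ does not depend on $U_k$. The coefficient of $U_k$ has modulus $e^{R_i}$. The conditional density of $Y_i$ is therefore at most $e^{-R_i}/(\alpha_2-\alpha_1)$. Since $\int\omega=\pi$, the first inequality follows. The second follows from (5), because $L_{i+1}-L_i=\log^+\big(1/(|B_{i+1}|e^{R_i})\big)$. ∎

The wait for a restart may be very long, or even infinite. Nevertheless, $L_n$ grows little during the wait.

**Lemma 2.3.** *Let $m\ge0$, and let $\beta\le\infty$ be the first restart strictly after $m$. Then*
$$
\mathbf E(L_\beta-L_m)\le K\ell_m,\qquad\mathbf E\sum_{m\le i<\beta}\omega(Y_i)\le K\ell_m.
$$

*Proof.* By Lemma 2.2, it suffices to prove the first bound. Put $V_i=Z_ie^{-R_i}\ge1$ and $Z_i'=|B_{i+1}|(Z_i+|E_i|)$, so that $Z_{i+1}\le Z_i'+\eta_{i+1}$. As $|B_{i+1}|e^{-R_{i+1}}\le e^{-R_i}$,
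$$
V_{i+1}\le V_i+|E_i|e^{-R_i}+\eta_{i+1}e^{-R_{i+1}}.
$$
Independence and Lemma 2.2 now give
$$
\mathbf EV_m\le K\sum_{i\le m}\mathbf Ee^{-R_i}\le K(1+a_m).\tag{8}
$$

Next, by the definitions,
$$
L_{i+1}-L_i=\log V_i-\log V_{i+1}+\log\frac{Z_{i+1}}{|B_{i+1}|Z_i}.\tag{9}
$$
The last term is at most
$$
\log\Big(1+\frac{|E_i|}{Z_i}\Big)+\log\Big(1+\frac{\eta_{i+1}}{Z_i'}\Big)\le\frac{|E_i|}{Z_i}+\log^+\frac1{|B_{i+1}|Z_i}+\frac{\eta_{i+1}}{\max\{Z_i',1\}}.
$$
The variable $\eta_{i+1}$ is independent of $(\mathcal F_i,Z_i')$, so Jensen's inequality gives $\mathbf E[1/Z_{i+1}\mid\mathcal F_i,Z_i']\ge c/\max\{Z_i',1\}$. Together with (5), this shows that the last term of (9) has conditional mean at most $K\,\mathbf E[1/Z_i+1/Z_{i+1}\mid\mathcal F_i]$.

By Lemma 2.1 d),
$$\mathbf E\sum_{m\le i<\beta}\frac1{Z_i}\le K\sum_{i\ge m}\mathbf P(\beta=i+1)\le K.$$
Replacing $Z_i$ by $Z_{i+1}$ increases the sum by at most $1$. Summing (9) over $m\le i<\min\{\beta,t\}$, we obtain
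$$\mathbf E(L_{\min\{\beta,t\}}-L_m)\le\mathbf E\log V_m+K.$$
Apply Jensen's inequality and (8), and let $t\to\infty$. ∎

Write $I_n(\mu)=I(X_0^n;Y_0^n)$ for an input with law $\mu$, and let $\Lambda_n=\max_\mu I_n(\mu)$.

**Corollary 2.4.** *We have $\Lambda_n\le\log M+Ka_n$. For each $\sigma$ there is $c_\sigma>0$ such that the uniform i.i.d. input satisfies $I_n\ge c_\sigma a_n$ for all $n$.*

*Proof.* The mutual information is at most the average divergence of $f(\cdot|x_0^n)$ from any fixed output density. Use the density $M^{-1}\sum_xf_0(y_0|x)\prod_iq(y_i|y_{i-1})$. Then (6) and Lemma 2.2 give the upper bound.

For the uniform i.i.d. input,
$$
I_n\ge\sum_{i<n}I(X_{i+1};Y_{i+1}|X_0^i,Y_0^i)=\sum_{i<n}\mathbf E\,F(X_i,Y_i),
$$
where $F(x',y)$ is the mutual information of the channel $x\mapsto f(\cdot|y,x',x)$ with uniform input. These densities are distinct translates of one another, so $F>0$. By Lemma 2.1 c), $I_n$ is at least $\mathbf EF(X_0,Y_0)$ times the expected number of restarts before $n$. Lemma 2.3 with $m=0$, applied at each of these restarts, shows that $a_n$ is at most $K$ times that expected number. ∎

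## 3 Block Decomposition

In this section, we compare a long use of the channel with short uses that begin at restarts.

Fix $1\le m\le n$ and a function $d$ from the times to $\{0,\dots,m\}$. Let $\tau_0=0$ and $\tau_j'=\tau_j+d(\tau_j)$, and let $\tau_{j+1}$ be the first restart strictly after $\tau_j'$. If there is none, this and all later $\tau$'s are infinite. The intervals $[\tau_j,\tau_j']$ are the *blocks*. Put
$$
\nu=\#\{j:\tau_j\le n-m\},\qquad\tau=(\tau_0,\dots,\tau_{\nu-1}),\qquad G_j=\sum_{\tau_j'\le i<\tau_{j+1}}\omega(Y_i).
$$
The list $\tau$ is independent of the input. The event $\{j<\nu\}$ belongs to $\mathcal H_j=\mathcal F^-_{\tau_j}$, so Lemmas 2.1 c) and 2.3 give
$$
\mathbf E\sum_{j<\nu}\big(L_{\tau_{j+1}}-L_{\tau_j'}+G_j\big)\le K\ell_m\mathbf E\nu.\tag{10}
$$

The receiver does not see $\tau$, but it can guess $\tau$ by the following causal rule. Start with $t_0=0$. Having selected $t_j$, put $t_j'=t_j+d(t_j)$ and $\Sigma_t=\sum_{t_j'<i\le t}\omega(y_i)$. Scan $t=t_j'+1,\dots,n-m$, and select $t$ as $t_{j+1}$ with probability $\omega(y_t)/(1+\Sigma_t)$. After a selection, begin the next scan. Let $p(\mathbf t|y_0^n)$ be the probability that the resulting list is $\mathbf t$.

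**Lemma 3.1.** $H(\tau|Y_0^n)\le\mathbf E[-\log p(\tau|Y_0^n)]\le K\ell_m\mathbf E\nu$.

*Proof.* The first inequality is the nonnegativity of divergence. By telescoping, a scan makes no selection up to time $t$ with probability $1/(1+\Sigma_t)$. It stops at $t$ with probability $\omega(y_t)/((1+\Sigma_{t-1})(1+\Sigma_t))$. Hence
$$
-\log p(\tau|Y_0^n)\le\sum_{j<\nu}\big(\log(1+Y_{\tau_j}^2)+2\log(2+G_j)\big).
$$
On $\{j<\nu\}$ we have $\mathbf E[\log(1+Y_{\tau_j}^2)\mid\mathcal H_j]\le K$, and (10) completes the proof. ∎

Let $f_Y$ be the density of $Y_0^n$, and let
$$\imath_n=\log\frac{f(Y_0^n|X_0^n)}{f_Y(Y_0^n)}$$
be the information density. We will use the following consequence of Markov's inequality:
$$
\mathbf Ee^{\Xi}\le1\quad\Longrightarrow\quad\mathbf E\,\Xi^+\le1\ \text{ and }\ \mathbf E(\Xi^+)^2\le2.\tag{11}
$$

**Proposition 3.2.** *Take $d\equiv m$. Let $Q$ be a mixture of the densities $f(\cdot|x_0^m)$, and put*
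$$
\zeta_j=\log\frac{f(Y_{\tau_j}^{\tau_j+m}|X_{\tau_j}^{\tau_j+m})}{Q(Y_{\tau_j}^{\tau_j+m})},
$$
*where the numerator is the density of the channel started afresh.*

a) *We have $a_m\mathbf E\nu\le a_n$, and for every input,*
$$
\mathbf E\Big(\imath_n-\sum_{j<\nu}\zeta_j\Big)^+\le K\ell_m\frac{a_n}{a_m}+Km.
$$

b) *For every stationary input law $\mu$,*
$$
I_n(\mu)\le\frac{a_n}{a_m}\big(I_m(\mu)+K\ell_m\big)+Km.
$$

*Proof.* a) The first $\nu$ blocks are disjoint and lie in $[0,n]$. Thus
$$
\sum_{j<\nu}(L_{\tau_j+m}-L_{\tau_j})\le L_n,\tag{12}
$$
and taking expectations gives the first claim.

Let $Q_0$ be the first marginal of $Q$. Generate an auxiliary pair $(\mathbf t,y_0^n)$ sequentially as follows. Draw $y_0$ from $Q_0$, and select the times $t_j$ by the guessing rule. After each selection, including $t_0=0$, draw the next $m$ outputs from $Q$ conditioned on its first coordinate being $y_{t_j}$. Draw every other $y_i$ from $q(\cdot|y_{i-1})$. The joint density is
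$$
\hat Q(\mathbf t,y_0^n)=p(\mathbf t|y_0^n)\,Q_0(y_0)\prod_j\frac{Q(y_{t_j}^{t_j+m})}{Q_0(y_{t_j})}\prod_{i\in\mathcal G(\mathbf t)}q(y_i|y_{i-1}),
$$
where $\mathcal G(\mathbf t)=\{1,\dots,n\}\setminus\bigcup_j(t_j,t_j+m]$. Its marginal $\hat Q(y_0^n)$ is at least $\hat Q(\mathbf t,y_0^n)$ for every $\mathbf t$. Taking $\mathbf t=\tau$, we obtain
$$
\imath_n-\sum_{j<\nu}\zeta_j\le\log\frac{\hat Q(Y_0^n)}{f_Y(Y_0^n)}+\sum_{1\le j<\nu}\log\frac{Q_0(Y_{\tau_j})}{f_0(Y_{\tau_j}|X_{\tau_j})}-\log p(\tau|Y_0^n)+\Xi,
$$
where
$$
\Xi=\sum_{i\in\mathcal G(\tau)}\log\frac{f(Y_i|Y_{i-1},X_{i-1},X_i)}{q(Y_i|Y_{i-1})}.
$$
By (11) and Lemma 2.1 c), the positive parts of the first two terms have means at most $1$ and $\mathbf E\nu$. Lemma 3.1 bounds the third term.

For the last term, note that $\{i\in\mathcal G(\tau)\}\in\mathcal F_{i-1}$. Lemma 2.1 b) then gives $\mathbf Ee^{-\Xi}=1$, so $\mathbf E\,\Xi^+\le1+\mathbf E\,\Xi$. If $i\in\mathcal G(\tau)$, then either $i>n-m$, or $\tau_j'\le i-1<\tau_{j+1}$ for some $j<\nu$. By (6) and (10),
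$$\mathbf E\,\Xi\le K\,\mathbf E\sum_{i\in\mathcal G(\tau)}\omega(Y_{i-1})\le K\ell_m\mathbf E\nu+Km.$$
This proves a).

b) Let $Q$ be the density of $Y_0^m$ under $\mu$. The input is stationary and independent of $\tau$, so $\mathbf E\sum_{j<\nu}\zeta_j=I_m(\mu)\mathbf E\nu$. Now apply a). ∎

The matching lower bound uses an input that ignores the restart times.

**Proposition 3.3.** *Partition $\mathbb Z$ into intervals of $m+1$ times, called frames, and let the input words on the frames be i.i.d. Let $\mu^{(k)}$ be the law of the last $k+1$ letters of a frame. Suppose that $\rho,b\ge0$ satisfy*
$$I_k(\mu^{(k)})\ge\rho a_k-b\qquad(0\le k\le m).$$
*Then, for $n\ge m$,*
$$
I(X_0^n;Y_0^n)\ge\rho(a_n-a_m)-K\big(b+(1+\rho)\ell_m\big)\frac{a_n}{a_m}.
$$

*Proof.* Let $d(t)$ be the distance from $t$ to the end of its frame. The $\tau_j$ then lie in distinct frames, so $\tau_{j+2}>\tau_j+m$. The left side of (12) is therefore at most $2L_n$, and $\mathbf E\nu\le2a_n/a_m$.

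Since the frames are independent, $I(X_0^n;Y_0^n,\tau)$ is at least the sum, over frames, of the mutual information between the inputs in that frame and $(Y_0^n,\tau)$. For each frame, retain only the position of its member of $\tau$, if any, and the outputs of the corresponding block. The event $\{t\in\tau\}$ lies in $\mathcal F_t^-$ and is independent of the input. So Lemma 2.1 c) gives
$$
\begin{aligned}
I(X_0^n;Y_0^n,\tau)&\ge\sum_{t\le n-m}\mathbf P(t\in\tau)\,I_{d(t)}(\mu^{(d(t))})\\
&\ge\rho\,\mathbf E\sum_{j<\nu}(L_{\tau_j'}-L_{\tau_j})-b\,\mathbf E\nu\\
&\overset{(a)}\ge\rho\,(a_{n-m}-K\ell_m\mathbf E\nu)-b\,\mathbf E\nu,
\end{aligned}
$$
where $(a)$ follows from (10) and $L_{\tau_\nu}\ge L_{n-m}$. Removing $\tau$ costs at most $H(\tau|Y_0^n)$. Lemma 3.1 and (3) now give the result. ∎

## 4 Asymptotic Equipartition Property

In this section, we show that the optimal information density is asymptotically proportional to $L_n$.

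We first record a continuity estimate. Let $H_2$ be the binary entropy function. If two laws of $(X_0^k,Y_0^k)$ have total variation distance $\delta$, their mutual informations differ by at most
$$
2H_2(\delta)+\delta(k+1)\log M.\tag{13}
$$
Indeed, the two laws are mixtures with a common component of weight $1-\delta$, and conditioning on the mixture label changes each mutual information by at most $H_2(\delta)$.

The law of $B_1^k$ is continuous in $\sigma$ in total variation, so $I_k(\mu)$ is jointly continuous in $(\mu,\sigma)$. The set of stationary laws is weakly compact. Hence
$$\Gamma_k=\max_{\mu\text{ stationary}}I_k(\mu)$$
is attained and is continuous in $\sigma$.

**Lemma 4.1.** *For $\sigma\le\sigma_c$, the limit $\kappa(\sigma)=\lim_n\Gamma_n/a_n$ exists and lies in $(0,K]$. Moreover, there is a stationary law $\mu^*$ such that*
$$
I_m(\mu^*)\ge\kappa(\sigma)a_m-K\ell_m\qquad\text{for all }m\ge0.\tag{14}
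$$

*Proof.* Put $\kappa=\limsup_n\Gamma_n/a_n$. It lies in $(0,K]$ by (4) and Corollary 2.4. Choose stationary maximizers $\mu_n$ along a subsequence that attains this upper limit and converges weakly, say to $\mu^*$. Apply Proposition 3.2 b) to $\mu_n$, divide by $a_n$, and let $n\to\infty$. This gives (14) for $m\ge1$, and the case $m=0$ is trivial. Finally, (14) implies $\liminf_m\Gamma_m/a_m\ge\kappa$. ∎

In the next theorem, $\sigma$ may vary with $n$ and may approach $\sigma_c$ from either side.

**Theorem 4.2.** *Fix $\sigma_*\in(0,\sigma_c]$ and put $\kappa=\kappa(\sigma_*)$. For the realization (7), as $(n,\sigma)\to(\infty,\sigma_*)$,*
$$
\sup_\mu\mathbf E(\imath_n-\kappa L_n)^+=o(a_n)\qquad\text{and}\qquad\Lambda_n=(\kappa+o(1))a_n,\tag{15}
$$
*where the supremum is over all input laws. Inputs that attain $\Lambda_n$ satisfy*
$$
\mathbf E|\imath_n-\kappa L_n|=o(a_n).\tag{16}
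$$
*The function $\kappa(\cdot)$ is continuous on $(0,\sigma_c]$.*

*Proof.* In this limit $a_n\to\infty$, because $a_n\ge a_m$ for $n\ge m$, each $a_m$ is continuous in $\sigma$, and (4) holds at $\sigma_*$.

**Step 1: the lower bound.** Take $\mu^*$ from Lemma 4.1 at $\sigma_*$, and fix $m$. By continuity, for $\sigma$ near $\sigma_*$,
$$I_k(\mu^*)\ge\kappa a_k-K\ell_m-1\qquad(0\le k\le m).$$
Proposition 3.3, with frames drawn from $\mu^*$, gives
$$\liminf\Lambda_n/a_n\ge\kappa-K\ell_m/a_m,$$
where the right side is evaluated at $\sigma_*$. Letting $m\to\infty$, we obtain $\liminf\Lambda_n/a_n\ge\kappa$.

**Step 2: a reference density.** Fix $m\ge1$ and $\sigma$. Let $\mu_m$ attain $\Gamma_m$, and let $Q^*$ be its output density. For a stationary $\mu$ and $0<s<1$, let $Q_s$ be the output density of $(1-s)\mu_m+s\mu$. Since $Q^*$ minimizes the average divergence under $\mu_m$,
$$
\Gamma_m\ge I_m\big((1-s)\mu_m+s\mu\big)\ge(1-s)\Gamma_m+s\int D\big(f(\cdot|x_0^m)\|Q_s\big)\,d\mu.
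$$
So the integral is at most $\Gamma_m$. Letting $s\to0$ and using lower semicontinuity, we may replace $Q_s$ by $Q^*$.

Let $Q$ be the average of $Q^*$ and the output density of the uniform input. Put $g(x_0^m)=D(f(\cdot|x_0^m)\|Q)$ and $\bar\Gamma=\Gamma_m+\log2$. Then
$$
\int g\,d\mu\le\bar\Gamma\quad\text{for every stationary }\mu,\qquad f(\cdot|x_0^m)\le2M^{m+1}Q.\tag{17}
$$

**Step 3: an arbitrary input word.** Condition on the input $x$, and put $g_t=g(x_t^{t+m})$. Define
$$
u_t=\max_{t-1\le s\le n-m}\ \sum_{i=t}^s(g_i-\bar\Gamma)\qquad(t\le n-m),
$$
and $u_t=0$ for $n-m<t\le\infty$. Repeating the word $x_t^{s+m}$ periodically, with a uniform phase, gives a stationary input. Since $g\ge0$, (17) yields $\sum_{i=t}^sg_i\le(s-t+1+m)\bar\Gamma$. Consequently,
$$
0\le u_t\le m\bar\Gamma,\qquad g_t-\bar\Gamma\le u_t-u_{t+1}\quad(t\le n-m).\tag{18}
$$

Use the blocks of Proposition 3.2 with this $Q$. Put $\rho=\bar\Gamma/a_m$ and
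$$
\Delta_j=\mathbf 1\{j<\nu\}\big(\zeta_j-g_{\tau_j}-\rho(L_{\tau_j+m}-L_{\tau_j}-a_m)\big).
$$
By (12) and (18),
$$
\sum_{j<\nu}\zeta_j-\rho L_n\le\sum_j\Delta_j+\sum_j(u_{\tau_j}-u_{\tau_j+1}).
$$
Each $\Delta_j$ is $\mathcal H_{j+1}$-measurable and has mean zero given $\mathcal H_j$. On $\{j<\nu\}$, $\zeta_j$ is bounded above by (17), and $\mathbf E[e^{-\zeta_j}\mid\mathcal H_j]=1$. So (3) and (11) give $\mathbf E\Delta_j^2\le K_m\mathbf P(j<\nu)$. By orthogonality,
$$\mathbf E\Big|\sum_j\Delta_j\Big|\le K_m\sqrt{\mathbf E\nu}.$$

The second sum is small because a fixed word cannot stay aligned with the restart times. In Appendix B, we show that for every integer $r\ge1$,
$$
\mathbf E\Big|\sum_j(u_{\tau_j}-u_{\tau_j+1})\Big|\le m\bar\Gamma\big(r+\epsilon_r\mathbf E\nu+\sqrt{r\,\mathbf E\nu}\big).\tag{19}
$$
Here $\epsilon_r\to0$ as $r\to\infty$ with $m$ fixed, uniformly in $n$, $x$ and $\sigma$ near $\sigma_*$.

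**Step 4: passage to the limit.** Average over $x$ and apply Proposition 3.2 a). For every input,
$$
\frac{\mathbf E(\imath_n-\kappa L_n)^+}{a_n}\le|\rho-\kappa|+\frac{K\ell_m}{a_m}+K_m\Big(\frac r{a_n}+\epsilon_r+\sqrt{\frac r{a_n}}\Big).
$$
Let $(n,\sigma)\to(\infty,\sigma_*)$, then $r\to\infty$, and then $m\to\infty$. By the continuity of $\Gamma_m$ and $a_m$ and by Lemma 4.1, the right side tends to $0$. Together with Step 1, this proves (15). The identity $|z|=2z^+-z$ then gives (16).

Finally, let $\sigma_i\to\sigma_*$ in $(0,\sigma_c]$. By (15) at the fixed parameter $\sigma_i$, there is $n_i\ge i$ for which $\Lambda_{n_i}/a_{n_i}$ is within $1/i$ of $\kappa(\sigma_i)$. Applying (15) along $(n_i,\sigma_i)$ gives $\kappa(\sigma_i)\to\kappa(\sigma_*)$. ∎

To pass to codes, we use two standard bounds, valid for every $t>0$. By Shannon's bound [17], for any input law there is a code of size $N$ with average error probability at most
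$$\mathbf P(\imath_n\le\log N+t)+e^{-t}.$$
By the Verdú–Han bound [18], every code of size $N$ has average error probability at least
$$\mathbf P(\imath_n\le\log N-t)-e^{-t},$$
where the input is the codeword of a uniform message.

**Corollary 4.3.** *Consider a sequence $(n,\sigma)\to(\infty,\sigma_*)$ with $0<\sigma_*\le\sigma_c$. Suppose that, along it, $a_n=O(b_n)$ and $L_n/b_n$ converges in law to $\mathcal L$. Suppose also that $z>0$ satisfies*
$$\mathbf P(\mathcal L\le z-\delta)<\varepsilon<\mathbf P(\mathcal L<z+\delta)\qquad\text{for all }\delta>0.$$
*Then $\log N^*(n,\varepsilon)\sim\kappa(\sigma_*)\,z\,b_n$.*

*Proof.* Put $\kappa=\kappa(\sigma_*)$, fix $0<\delta<z/3$, and take $t=\kappa\delta b_n\to\infty$. By (16) and Shannon's bound, there are codes of size $\lfloor e^{\kappa(z-3\delta)b_n}\rfloor$ with error probability at most $\mathbf P(L_n\le(z-\delta)b_n)+o(1)$. This is eventually less than $\varepsilon$.

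By (15) and the Verdú–Han bound, all codes of size at least $e^{\kappa(z+3\delta)b_n}$ have error probability at least $\mathbf P(L_n<(z+\delta)b_n)-o(1)$. This eventually exceeds $\varepsilon$. ∎

## 5 Main Results

The operational and information capacities are
$$
C=\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}\frac{\log N^*(n,\varepsilon)}{n+1},\qquad C_{Shannon}=\lim_{n\to\infty}\frac{\Lambda_n}{n+1}.
$$
The information rate of a stationary input $\mu$ is $\lim_nI_n(\mu)/(n+1)$. Its supremum over stationary ergodic inputs is $C_S$, and its supremum over stationary ergodic Markov inputs of order $m$ is $C^{(m)}_{Markov}$. Ergodicity is meant with respect to the shift, so periodic chains are allowed. Recall that $\sigma_c^2=2e^\gamma$, $\lambda=\log(\sigma_B/\sigma_c)$ and $v=\pi^2/8$.

**Theorem 5.1.** *Assume (i)–(iv), with any $\sigma_B>0$.*

a) *The limits above exist, and for every $\varepsilon\in(0,1)$,*
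$$
\lim_{n\to\infty}\frac{\log N^*(n,\varepsilon)}{n+1}=C=C_{Shannon}=C_S=\lim_{m\to\infty}C^{(m)}_{Markov}.
$$

b) *If $\sigma_B\ge\sigma_c$, then $C=0$. If $\sigma_B<\sigma_c$, then*
$$C=\kappa(\sigma_B)\log(\sigma_c/\sigma_B)>0,$$
*where $\kappa$ is positive and continuous on $(0,\sigma_c]$.*

c) *Fix the other channel parameters and $\sigma_0>0$. There is $K$ such that, for all $\sigma_B\ge\sigma_0$ and $m\ge2$,*
$$
0\le C-C^{(m)}_{Markov}\le K\min\Big\{\frac1m,\frac C{\sqrt m}\Big\}\log m.
$$

The second bound in c) shows that the relative loss of Markov inputs tends to zero uniformly up to the threshold.

*Proof.* **Proof for $\lambda\ge0$.** Corollary 2.4 and (3) give $\Lambda_n=O(\sqrt n)$. By Fano's inequality,
$$
\log N^*(n,\varepsilon)\le\frac{\Lambda_n+\log2}{1-\varepsilon}.\tag{20}
$$
So all the rates in the theorem are zero. Assume from now on that $\lambda<0$.

**Proof of $C=C_{Shannon}=\kappa|\lambda|$ and of the strong converse.** By (3), $L_n/n\to|\lambda|$ in $L^2$. Theorem 4.2 gives $\Lambda_n/n\to\kappa|\lambda|$. Corollary 4.3 with $b_n=n$ gives $n^{-1}\log N^*(n,\varepsilon)\to\kappa|\lambda|$ for every $\varepsilon$.

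**Proof of $C^{(m)}_{Markov}\le C_S\le C_{Shannon}$.** For stationary $\mu$, Proposition 3.2 b) gives $\limsup_nI_n(\mu)/a_n\le\liminf_mI_m(\mu)/a_m$. So the information rate exists, and the inequalities follow from the definitions.

**Proof of c).** This will also complete a). Let $k=\lceil2\log_2(m+1)\rceil$ and $s=2k+3$, and take $m$ large enough that $s\le m$. Label two input letters $0$ and $1$, and consider the words
$$0^{k+1}\,1\,\xi\,1,\qquad\xi\in\{0,1\}^k,$$
of length $s$. In each word, the string $0^{k+1}$ occurs only at the beginning, and the last letter is $1$. So no nonempty proper suffix is a prefix, and two occurrences of the same word cannot overlap. One of these words, say $w$, has probability at most $(m+1)^{-2}$ under the law $\mu^*$ of Lemma 4.1.

Build a frame as follows. Draw $m+1-s$ letters from $\mu^*$. If they contain $w$, replace them by the all-one word, which happens with probability at most $1/(m+1)$. Then append $w$. For $s\le i\le m$, it follows from (13), (14) and (3) that
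$$
I_i(\mu^{(i)})\ge I_{i-s}(\mu^*)-K\ge\kappa a_i-\kappa a_s-K\ell_m\ge\kappa a_i-K\log m.
$$
The resulting bound also holds for $i<s$, since then $a_i\le sa_1$.

Concatenate independent frames and shift by a uniform phase. The resulting input is stationary and ergodic. The word $w$ occurs exactly at the ends of frames. Hence the last $m+s$ letters determine the phase, and they contain the part of the current frame already written. The input is therefore Markov of order $m+s\le2m$.

Apply Proposition 3.3 to each phase, and use the concavity of mutual information in the input law. Dividing by $n$ and letting $n\to\infty$, we obtain
$$
C^{(2m)}_{Markov}\ge C-K\frac{|\lambda|\log m}{a_m}.
$$
By (4), $|\lambda|/a_m\le K\min\{1/m,|\lambda|/\sqrt m\}$. Also $|\lambda|\le KC$ on $[\sigma_0,\sigma_c)$, because $\kappa$ is continuous and positive on $[\sigma_0,\sigma_c]$. Markov capacities are nondecreasing in the order, so c) follows after enlarging $K$ to cover small $m$. ∎

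Our second theorem describes the transition at $\sigma_c$.

**Theorem 5.2.** *Assume (i)–(iv), fix all parameters other than $\sigma_B$, and fix $\varepsilon\in(0,1)$. Let $\kappa_c=\kappa(\sigma_c)\in(0,\infty)$.*

a) *As $\sigma_B\uparrow\sigma_c$, we have $C\sim\kappa_c|\lambda|$.*

b) *If $\sigma_B=\sigma_c$, then as $n\to\infty$,*
$$
\Lambda_n\sim\frac{\kappa_c}2\sqrt{\pi n},\qquad\log N^*(n,\varepsilon)\sim\kappa_c\,\pi\sqrt{\frac n8}\;\Phi^{-1}\Big(\frac{1+\varepsilon}2\Big).
$$

c) *If $n\to\infty$ and $\lambda\sqrt n\to\theta\in\mathbb R$, then $\log N^*(n,\varepsilon)\sim\kappa_cz\sqrt n$, where $z>0$ is the solution of*
$$
\Phi\Big(\frac{z+\theta}{\sqrt v}\Big)-e^{-2\theta z/v}\,\Phi\Big(\frac{\theta-z}{\sqrt v}\Big)=\varepsilon.\tag{21}
$$

d) *If $\sigma_B>\sigma_c$, then $\Lambda_n$ and $N^*(n,\varepsilon)$ are bounded in $n$. As $\sigma_B\downarrow\sigma_c$,*
$$
\sup_n\Lambda_n\sim\frac{\kappa_c\pi^2}{16\lambda},\qquad\sup_n\log N^*(n,\varepsilon)\sim\frac{\kappa_c\pi^2}{16\lambda}\log\frac1{1-\varepsilon}.
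$$

*Proof.* **Proof of a).** This follows from Theorem 5.1 b).

**Proof of b) and c).** By Donsker's theorem for the centered walk, $L_n/\sqrt n$ converges in law to $\max_{0\le t\le1}(\sqrt v\,\mathcal B_t-\theta t)$, where $\mathcal B$ is standard Brownian motion. The distribution function of this maximum is the left side of (21). It increases continuously and strictly from $0$ to $1$ on $[0,\infty)$. By (3), $a_n=O(\sqrt n)$, so Corollary 4.3 gives c).

For $\theta=0$, (21) reads $2\Phi(z/\sqrt v)-1=\varepsilon$. Moreover, $L_n/\sqrt n$ is bounded in $L^2$ by (3), so $a_n\sim\sqrt{2vn/\pi}=\frac12\sqrt{\pi n}$. Theorem 4.2 completes b).

**Proof of d).** We use Kingman's heavy traffic theorem [11], [2, Section X.7] in the following form. Consider a fixed centered random walk with step variance $v\in(0,\infty)$, and add the drift $-\lambda<0$. Its all-time maximum has finite mean. As $\lambda\downarrow0$, $\lambda$ times this maximum converges in law to the exponential distribution with mean $v/2$, and its mean converges to $v/2$.

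This applies to $L_\infty$. Corollary 2.4 and (20) then give the boundedness. The quantities $a_n$, $\Lambda_n$ and $N^*(n,\varepsilon)$ are nondecreasing in $n$. So for each $\lambda>0$ we can choose $n\ge1/\lambda$ such that
$$
\mathbf E(L_\infty-L_n)\le1,\qquad\Lambda_n\ge\sup_k\Lambda_k-1,\qquad N^*(n,\varepsilon)=\sup_kN^*(k,\varepsilon).
$$
As $\lambda\downarrow0$, we then have $\lambda a_n\to\pi^2/16$, and $\lambda L_n$ converges in law to the exponential distribution with that mean. Theorem 4.2 and Corollary 4.3 with $b_n=1/\lambda$ give the two formulas. ∎

## 6 Conclusion and Future Work

For the one dimensional causal flash memory channel without feedback, we have extended the capacity equalities of [13] to every $\sigma_B^2>0$ and added a strong converse and a rate of Markov approximation. Storage at a positive rate is possible exactly when $\sigma_B^2<2e^\gamma$. The single constant $\kappa_c$ governs the first-order behavior just below, at and just above this threshold.

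We have no closed form for $\kappa_c$, and we do not know whether the rate in Theorem 5.1 c) is optimal. It would also be of interest to find the threshold of the two dimensional model of [1]. There the interference travels along many paths, so a single random walk no longer describes its growth.

## Appendices

### A Proof of (6)

By the convexity of divergence, it suffices to bound the average, over $U_1$ and $E_0$, of the divergence between two Gaussian densities. Their means are $x+U_1$ and $\tilde x+U_1$, and their variances are
$$s^2=1+\sigma_A^2x'^2+\sigma^2(y-E_0)^2,\qquad\tilde s^2=1+\sigma_A^2\tilde x'^2+\sigma^2(y-E_0)^2.$$
Since $r-1-\log r\le(r-1)^2/r$ for $r>0$, this divergence is at most
$$
\frac{(x-\tilde x)^2}{2\tilde s^2}+\frac{(s^2-\tilde s^2)^2}{2s^2\tilde s^2}\le\frac K{1+(y-E_0)^2}\le\frac{2K(1+E_0^2)}{1+y^2}.
$$
Taking expectations proves (6). ∎

### B Proof of (19)

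Given $\mathcal H_j$, on $\{\tau_j<\infty\}$, the increment $\tau_{j+1}-\tau_j$ has the law $h$ of $\tau_1$. This law may have mass at infinity. Lemma 2.1 d) and the Cauchy–Schwarz inequality give
$$
h(m+1)\ge\frac c{\mathbf EZ_m},\qquad h(m+2)\ge c\,\mathbf E\frac{\mathbf 1\{\chi_{m+1}=0\}}{Z_{m+1}}\ge\frac c{4\,\mathbf EZ_{m+1}}.
$$
Both are at least some $p_m>0$, uniformly for $\sigma$ near $\sigma_*$. So $h$ is a mixture that gives weight $2p_m$ to the uniform law on $\{m+1,m+2\}$.

Among $r$ increments, the number $N_r$ drawn from this component is binomial with parameters $r$ and $2p_m$. A binomial law with parameters $k$ and $1/2$ is at $\ell^1$ distance twice its largest atom from its unit shift, and this is at most $2/\sqrt{k+1}$. Hence
$$
\sum_{s<\infty}|h^{*r}(s)-h^{*r}(s-1)|\le\epsilon_r:=2\,\mathbf E(N_r+1)^{-1/2}\longrightarrow0.
$$

Put $\delta_j=u_{\tau_j}-u_{\tau_j+1}$ and $\bar u=m\bar\Gamma$. Then $|\delta_j|\le\bar u$, and $\delta_j=0$ for $j\ge\nu$. Summation by parts gives
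$$
|\mathbf E[\delta_{j+r}\mid\mathcal H_j]|\le\bar u\,\epsilon_r\mathbf 1\{j<\nu\}.
$$
The variable $\delta_j'=\delta_{j+r}-\mathbf E[\delta_{j+r}\mid\mathcal H_j]$ is $\mathcal H_{j+r}$-measurable, has mean zero given $\mathcal H_j$, and has second moment at most $\bar u^2\mathbf P(j<\nu)$. The $\delta_j'$ with indices in one residue class modulo $r$ are therefore orthogonal. Summing over the $r$ classes gives
$$\mathbf E\Big|\sum_j\delta_j'\Big|\le\bar u\sqrt{r\,\mathbf E\nu}.$$
Now (19) follows from the decomposition
$$
\sum_j\delta_j=\sum_{j<r}\delta_j+\sum_j\mathbf E[\delta_{j+r}\mid\mathcal H_j]+\sum_j\delta_j'.\qquad∎
$$

## References

[1] M. Asadi, X. Huang, A. Kavčić and N. Santhanam, "Optimal detector for multilevel NAND flash memory channels with intercell interference," *IEEE J. Sel. Areas Commun.*, vol. 32, 2014.

[2] S. Asmussen, *Applied Probability and Queues*, 2nd ed., Springer, 2003.

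[3] K. B. Athreya and P. Ney, "A new approach to the limit theory of recurrent Markov chains," *Trans. Amer. Math. Soc.*, vol. 245, 1978.

[4] M. Babillot, P. Bougerol and L. Elie, "The random difference equation $X_n=A_nX_{n-1}+B_n$ in the critical case," *Ann. Probab.*, vol. 25, pp. 478–493, 1997.

[5] J. Chen and P. H. Siegel, "Markov processes asymptotically achieve the capacity of finite-state intersymbol interference channels," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[6] R. L. Dobrushin, "Shannon's theorems for channels with synchronization errors," *Probl. Inf. Transm.*, vol. 3, 1967.

[7] A. Feinstein, "On the coding theorem and its converse for finite-memory channels," *Information and Control*, vol. 2, 1959.

[8] E. N. Gilbert, "Synchronization of binary messages," *IRE Trans. Inf. Theory*, vol. 6, 1960.

[9] O. Jenkinson, "Ergodic optimization in dynamical systems," *Ergodic Theory Dynam. Systems*, vol. 39, 2019.

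[10] J. H. B. Kemperman, "On the Shannon capacity of an arbitrary channel," *Indag. Math.*, 1974.

[11] J. F. C. Kingman, "On queues in heavy traffic," *J. Roy. Statist. Soc. B*, vol. 24, 1962.

[12] T. Koch, A. Lapidoth and P. P. Sotiriadis, "A channel that heats up," arXiv:0704.2680, 2007.

[13] Y. Li, A. Kavčić and G. Han, "Capacity of multilevel NAND flash memory channels," *IEEE Trans. Inf. Theory*, vol. 63, 2017; arXiv:1601.05677.

[14] Y. Li and V. Y. F. Tan, "On the capacity of channels with deletions and states," arXiv:1911.04473, 2019.

[15] D. B. Nelson, "Stationarity and persistence in the GARCH(1,1) model," *Econometric Theory*, vol. 6, 1990.

[16] E. Nummelin, "A splitting technique for Harris recurrent Markov chains," *Z. Wahrsch. Verw. Gebiete*, vol. 43, 1978.

[17] C. E. Shannon, "Certain results in coding theory for noisy channels," *Information and Control*, vol. 1, 1957.

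[18] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[19] W. Vervaat, "On a stochastic difference equation and a representation of non-negative infinitely divisible random variables," *Adv. Appl. Probab.*, vol. 11, 1979.
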